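\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\R}{\mathbb{R}}
\begin{document}
\title{The limit of accuracy of corrected Pearson residuals in inverse Gaussian and related generalized linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cordeiro and Simas corrected Pearson residuals so that their distribution agrees with that of the true residuals to order $n^{-1}$. We determine how far this agreement can be carried when the variance function is $\mu^k$ with $k>2$. We assume a known precision $\phi$, an analytic link and a bounded nondegenerate design of fixed dimension. There is a sharp threshold $L_n$ of order $n^{1-2/k}$. For inverse Gaussian models it is $(\phi/\mu_i)(2h_{ii})^{-1/3}$, where $h_{ii}$ is the leverage. For each $a<1$, a corrected residual reproduces all probabilities above $e^{-aL_n}$ with vanishing relative error, uniformly over a ball of parameters. For $a>1$, no statistic does so. The least possible total variation error is $\exp\{-\Theta(n^{1-2/k})\}$. We also show that the usual correction falls short of the threshold in an inverse Gaussian sample, and we give a continuous model in which no statistic achieves agreement to order $n^{-1}$.
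\end{abstract}

\section{Introduction}

A residual is useful for checking a regression model to the extent that its distribution under the model is understood. Estimating the parameters disturbs this distribution, and the usual remedy is to add a small term which removes the leading part of the disturbance. It is natural to ask where this process must stop, particularly in the tails, where the observations of most diagnostic interest lie.

In a continuous generalized linear model (GLM), the responses $Y_1,\ldots,Y_n$ are independent with densities
\begin{equation}\label{exp}
\pi(y;\theta_j,\phi)=\exp[\phi\{y\theta_j-b(\theta_j)\}+c(y,\phi)],
\end{equation}
means $\mu_j=b'(\theta_j)$ and variances $V(\mu_j)/\phi$. A link function maps $\mu_j$ to $\eta_j=\bx_j^T\beta$, where $\bx_j^T$ is the $j$th row of the $n\times p$ model matrix $X$. We write $\mu'=d\mu/d\eta$, $w_j=\mu_j'^2/V(\mu_j)$, $W={\rm diag}\{w_j\}$ and $z_{ii}=\bx_i^T(X^TWX)^{-1}\bx_i$, so that $h_{ii}=w_iz_{ii}$ is the leverage. The true Pearson residual is $\varepsilon_i=(Y_i-\mu_i)/V(\mu_i)^{1/2}$. Replacing $\mu_i$ by its maximum likelihood estimate gives the Pearson residual $R_i$.

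Cox and Snell (1968) found the first two moments of general residuals to order $n^{-1}$, and Loynes (1969) showed how to correct their whole distribution to that order. Cordeiro (2004) worked out the moments for GLMs. Cordeiro and Simas (2009) then gave an explicit function $\rho_i$ such that $R_i'=R_i+\rho_i(R_i)$ has the distribution of $\varepsilon_i$ to order $n^{-1}$, and Rocha and Simas (2016) extended their formula to nonlinear predictors. These last two papers are the closest to ours. Both note that, in the inverse Gaussian model, the distribution of $\varepsilon_i$ depends on the unknown mean. Its support is $(-\mu_i^{-1/2},\infty)$. We know of no published lower bound on the error of such corrections.

Our goal is to show that the movement of this endpoint limits every correction, and to find the limit. We take $V(\mu)=\mu^k$ with $k>2$, so that $k=3$ is the inverse Gaussian model. The precision is known, $p$ is fixed, the link is analytic and the design is bounded and nondegenerate; Section 2 gives the exact conditions. Define
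\begin{equation}\label{L}
L_n(\beta)=\frac{\phi\,\mu_i^{2-k}}{(k-1)(k-2)}\left\{\frac{4}{(k-2)^2h_{ii}}\right\}^{1-2/k}.
\end{equation}
For $a<1$ we construct a residual that reproduces every probability of $\varepsilon_i$ above $e^{-aL_n(\beta)}$, with relative error at most $\exp(-\gamma n^{1-2/k})$ for some $\gamma>0$. For $a>1$ we show that every statistic misstates one of these probabilities, at some $\beta$, by a factor of at least $\exp(\gamma n^{1-2/k})$. Thus both the power of $n$ and the constant in (\ref{L}) are sharp.

The problem is one of approximately transforming one experiment into another, in the sense of Le Cam (1964). Our construction draws on several known ideas. Unbiased estimation from a normal observation amounts to solving the heat equation backwards (Kolmogorov, 1950). Lou, Bresler and Pananjady (2024, 2025) turn signed inverse kernels into Markov kernels, also for normal sources, and bound the resulting total variation error. We need relative accuracy up to the point where positivity fails, and obtain it by inverting at the saddlepoint, as in Daniels (1954). We also use the conditional probability integral transformation of O'Reilly and Quesenberry (1973), and the splitting of an observation by sufficiency, as in Dharamshi et al.\ (2025).

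Section 2 describes the tail of the true residual, and Section 3 proves the lower bound. Section 4 prepares an auxiliary estimate, which is used in Section 5 to construct the corrected residual. Section 6 treats special models, including one where agreement to order $n^{-1}$ is impossible. In Section 7 we compare the threshold with the range of accuracy of $R_i'$, and Section 8 concludes. The Appendix proves a general inversion lemma.

\section{The tail of the true Pearson residuals}

We assume the following throughout.
\begin{itemize}
\item[(A1)] The index $i$ and the dimension $p$ are fixed, $\phi$ is known, and $\beta$ ranges over a closed ball $B$ of positive radius. The vectors $\bx_1,\bx_2,\ldots$ lie in a compact set $\mathcal X$, and $\bx_i\ne0$. For large $n$, the smallest eigenvalue of $X^TX/n$ is bounded away from zero.
\item[(A2)] On an open interval containing $\{\bx^T\beta:\bx\in\mathcal X,\beta\in B\}$, the inverse link is real analytic, has nonzero derivative, and gives values of $\theta$ interior to the natural parameter space.
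\end{itemize}
The letters $C$ and $\gamma$ denote positive constants which may change from line to line. They may depend on the model and on constants already chosen, but not on $n$, on $\beta$ or on the statistic considered. All estimates are for large $n$.

A dot denotes differentiation in $\beta$. The information matrix is $K=\phi X^TWX$, and the information bound for $\theta_i$ is
$$\sigma_n^2(\beta)=\dot\theta_i^TK^{-1}\dot\theta_i=\frac{h_{ii}}{\phi V(\mu_i)}\asymp n^{-1}.$$

Except in Lemma \ref{three} and Section 6.2, we take $V(\mu)=\mu^k$ with $k>2$. Put
$$\kappa=k-2,\qquad \alpha=\frac{\kappa}{\kappa+1},\qquad N=n^{1-2/k},\qquad Q(y)=\frac{\phi\,y^{-\kappa}}{\kappa(\kappa+1)}.$$
Then $\theta=-\mu^{1-k}/(k-1)$ and $b(\theta)=-\{-(k-1)\theta\}^\alpha/\kappa$. Writing $c(y)=c(y,\phi)$, the function $e^{c(y)}$ is a positive stable density of index $\alpha$ (J{\o}rgensen, 1987).

The stable density with Laplace transform $\exp(-t^\alpha)$ is
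$$\frac{\kappa}{\pi}\,y^{-\kappa-1}\int_0^\pi A(u)\exp\{-A(u)y^{-\kappa}\}\,du,\qquad
A(u)=\frac{\sin^\kappa(\alpha u)\sin\{(1-\alpha)u\}}{\sin^{\kappa+1}u}$$
(Kanter, 1975). Here $A$ increases from $A(0)=\kappa^\kappa/(\kappa+1)^{\kappa+1}$, and $A''(0)>0$. The density is also $y^{-1-\alpha}$ times a convergent power series in $y^{-\alpha}$ with positive constant term (Feller, 1971, Section XVII.6). We apply Laplace's method to the integral for small $y$, use the series for large $y$, and rescale. It follows that $c$ is holomorphic in a sector $\Sigma=\{|\arg y|<\vartheta\}$, in which
\begin{equation}\label{c}
c(y)\sim-Q(y)\quad(y\to0),\qquad c(y)=-(1+\alpha)\log y+O(1)\quad(y\to\infty).
\end{equation}
We take $\vartheta<\pi/(4k)$. After narrowing $\Sigma$, Cauchy's estimates allow us to differentiate (\ref{c}).

The residual value $x$ corresponds to the response
\begin{equation}\label{y}
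y(\theta,x)=\mu+\mu^{k/2}x,\qquad\hbox{with}\qquad
\frac{\partial y}{\partial\theta}=\mu^k\left(\frac{ky}{2\mu}-\frac\kappa2\right),
\end{equation}
where $\mu=\mu(\theta)$. The density of the true residual is $f_\theta(x)=\exp\{\ell_x(\theta)-\phi b(\theta)\}$, where
$$\ell_x(\theta)=\tfrac k2\log\mu+\phi\,\theta\,y(\theta,x)+c\{y(\theta,x)\}.$$
Let $\theta$ stay in a small complex neighbourhood of a compact subset of $(-\infty,0)$, with $y=y(\theta,x)\in\Sigma$. Equations (\ref{c}) and (\ref{y}) give
\begin{equation}\label{bounds}
|\ell_x'(\theta)|\le C(|y|^{1-k}+1+|y|),\qquad |\ell_x''(\theta)|\le C(|y|^{-k}+1+|y|).
\end{equation}
They also give, uniformly as $y\to0$,
\begin{equation}\label{asym}
\ell_x\sim-Q(y),\qquad \ell_x'\sim-\frac{\phi\,y^{1-k}}{\kappa+1}\,\frac{\kappa\mu^k}{2},\qquad
\ell_x''\sim-\phi\,y^{-k}\left(\frac{\kappa\mu^k}{2}\right)^2.
\end{equation}
By integrating (\ref{exp}), we see that $F_\beta(x)=P_\beta(\varepsilon_i\le x)$ satisfies
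\begin{equation}\label{tail}
\log F_\beta(x)\sim-Q\{y(\theta_i,x)\}\qquad\hbox{as }y(\theta_i,x)\downarrow0.
\end{equation}

Define $y_*=y_*(\beta)$ by
\begin{equation}\label{ystar}
y_*^k=\phi\,\sigma_n^2\,(\kappa\mu_i^k/2)^2.
\end{equation}
By (\ref{asym}), this is asymptotically the response at which the curvature $-\ell_x''$ equals the information $\sigma_n^{-2}$. We have $y_*\asymp n^{-1/k}$ and $L_n(\beta)=Q(y_*)\asymp N$.

\section{A lower bound for all corrected residuals}

Let $T$ be any statistic, possibly randomized. We measure its relative error above the level $e^{-aL_n}$ by
$$\mathcal E_n(T,a)=\sup\left\{\left|\log\frac{P_\beta(T\le x)}{F_\beta(x)}\right|:\ \beta\in B,\ x\in\R,\ F_\beta(x)\ge e^{-aL_n(\beta)}\right\}.$$

\begin{theorem}\label{lower}
Assume (A1), (A2) and $V(\mu)=\mu^k$ with $k>2$. For every $a>1$ there is $\gamma>0$ such that, for large $n$, every statistic $T$ satisfies $\mathcal E_n(T,a)\ge\gamma n^{1-2/k}$.
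\end{theorem}

The reason is that the log-probability of a fixed event cannot be more concave in the parameter than the information allows. The next lemma expresses this. It is the log-convexity of Laplace transforms, adapted to a general link.

Fix $\beta_0$ interior to $B$ and a positive sequence $t=t_n\to0$. Put $\beta_\pm=\beta_0\pm tK^{-1}\dot\theta_i/\sigma_n^2$, with all quantities evaluated at $\beta_0$. Then $|\beta_\pm-\beta_0|\le Ct$ and $\theta_i(\beta_\pm)=\theta_i(\beta_0)\pm t+O(t^2)$. The subscripts $0,+,-$ refer to these three points.

\begin{lemma}\label{three}
In any model (\ref{exp}) satisfying (A1) and (A2), for each $\zeta>0$, large $n$ and every event $E$,
$$P_0(E)\le\exp\left\{\frac{(1+\zeta)t^2}{2\sigma_n^2}\right\}\{P_+(E)P_-(E)\}^{1/2}+e^{-\gamma n}.$$
\end{lemma}

\begin{proof}
Taylor expansion of the log-likelihood $l$ gives
$$2l(\beta_0)-l(\beta_+)-l(\beta_-)=\frac{t^2}{\sigma_n^2}+O(nt^3)+t^2\sum_{j}a_j\{Y_j-\mu_j(\beta_0)\},$$
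where the remainder and the $a_j$ are nonrandom and $|a_j|\le C$. By Chernoff's bound, the sum is at most $\zeta/(2\sigma_n^2)$ outside an event of $P_0$-probability at most $e^{-\gamma n}$. Off that event, the likelihood at $\beta_0$ is at most $\exp\{(1+\zeta)t^2/(2\sigma_n^2)\}$ times the geometric mean of the other two. Now integrate over $E$ and use the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Choose $\zeta\in(0,1)$ with $(1-\zeta)^{-2\kappa}<a$. Let $y_1=(1-\zeta)y_*(\beta_0)$, define $x$ by $y\{\theta_i(\beta_0),x\}=y_1$, and take $t=2\zeta y_1/(\kappa\mu_i^k)$. By (\ref{y}),
$$y\{\theta_i(\beta_\pm),x\}=\{1\mp\zeta+o(1)\}\,y_1.$$
Since $L_n(\beta_\pm)\sim L_n(\beta_0)$, equation (\ref{tail}) shows that all three pairs $(\beta,x)$ enter the definition of $\mathcal E_n(T,a)$. As $Q''(y)=\phi y^{-k}$ is convex, it also shows that
$$2\log F_0(x)-\log F_+(x)-\log F_-(x)\ge\{1+o(1)\}\,\phi\,\zeta^2y_1^{-\kappa}.$$
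On the other hand, (\ref{ystar}) gives $t^2/\sigma_n^2=(1-\zeta)^k\phi\,\zeta^2y_1^{-\kappa}$.

We may suppose that $\mathcal E_n(T,a)\le N$. Then $P_0(T\le x)\ge e^{-CN}$, which exceeds twice the last term in Lemma \ref{three}. Applying that lemma to $E=\{T\le x\}$ and taking logarithms, we obtain
$$4\,\mathcal E_n(T,a)+2\log2\ge\{1-(1+\zeta)(1-\zeta)^k+o(1)\}\,\phi\,\zeta^2y_1^{-\kappa}.$$
The right side is at least $\gamma N$.
\end{proof}

\section{A normal estimate of the canonical parameter}

To reach the threshold we need a converse to log-convexity. We show that the exponential of a large multiple of a strictly convex analytic function is very nearly the Laplace transform of a nonnegative function.

Let $D\subset\R^q$ be compact and convex, and let $M\ge1$. Suppose that
\begin{equation}\label{hyp}
\begin{array}{l}
\Psi\hbox{ is holomorphic, with }\|\Psi''\|\le M,\hbox{ on the complex $1/M$-neighbourhood of }D,\\
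\Psi\hbox{ is real at real points, and }\Psi''\ge M^{-1}I\hbox{ on }D.
\end{array}
\end{equation}
Call $u$ an \emph{inner point} if the real ball of radius $1/M$ about $u$ lies in $D$. Fix a smooth even function $\chi$ with $0\le\chi\le1$, equal to one for $|\omega|\le1/2$ and to zero for $|\omega|\ge1$. For $u\in D$, $v\in\R^q$ and $d,\nu>0$, define the real number
$$g(v;u)=\left(\frac{\nu}{2\pi}\right)^q\int\chi(\omega/d)\exp[\nu\{\Psi(u+\ii\omega)-(u+\ii\omega)^Tv\}]\,d\omega.$$
Put $g_\Psi(v)=g(v;u_v)$ if $v=\Psi'(u_v)$ for some $u_v\in D$, and $g_\Psi(v)=0$ otherwise.

\begin{lemma}\label{inv}
Assume (\ref{hyp}), and let $d$ be sufficiently small in terms of $q$ and $M$. The following hold for large $\nu$, with all constants depending only on $q$, $M$ and $d$.
\begin{itemize}
\item[(a)] For $v\in\Psi'(D)$, $g_\Psi(v)\asymp\nu^{q/2}\exp[\nu\{\Psi(u_v)-u_v^Tv\}]$. In particular, $g_\Psi\ge0$.
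\item[(b)] There is $\gamma_0>0$ such that $g_\Psi(v)=\{1+O(e^{-\gamma\nu})\}\,g(v;u)$ whenever $u$ is an inner point and $|v-\Psi'(u)|\le\gamma_0$.
\item[(c)] The integral $\int\exp[\nu\{u^Tv-\Psi(u)\}]\,g_\Psi(v)\,dv$ is at most $C$ for $u\in D$, and equals $1+O(e^{-\gamma\nu})$ at inner points.
\end{itemize}
\end{lemma}

The proof is in the Appendix. Our first use of the lemma replaces the other observations by a single normal variable, with an arbitrarily small relative loss of information. We write $G_s$ for the $N(0,s^2)$ density.

\begin{lemma}\label{normal}
Assume (A1), (A2) and $V(\mu)=\mu^k$ with $k>2$. Let $\zeta>0$, and let $\delta>0$ be sufficiently small. There is a randomized function $(\tilde\beta,Z)$ of $\{Y_j:j\ne i,n\}$, with $\tilde\beta$ taking finitely many values in $B$, such that $P_\beta(|\tilde\beta-\beta|>\delta)\le e^{-\gamma n}$ for all $\beta\in B$. Given any value of $\tilde\beta$ with $|\tilde\beta-\beta|\le\delta$, the distribution of $Z$ is within $e^{-\gamma n}$ in total variation of
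$$N\{\theta_i(\beta),s^2\},\qquad s^2=(1+\zeta)\sigma_n^2(\tilde\beta).$$
\end{lemma}

\begin{proof}
Let $\zeta_1>0$ be small relative to $\zeta$.

\emph{A preliminary estimate.} Fix a set $J_0$ of at most $\zeta_1n$ indices, other than $i$ and $n$, with $\sum_{J_0}\bx_j\bx_j^T\ge\gamma nI$. Such a set exists, since keeping each index with probability $\zeta_1/2$ produces one with probability tending to one. Because $\mu'$ has constant sign, the map $\beta\mapsto n^{-1}\sum_{J_0}\bx_j\mu_j(\beta)$ on $B$ has a Lipschitz inverse, uniformly in $n$. Let $\tilde\beta$ be the point of a fine finite net of $B$ whose image is nearest to $n^{-1}\sum_{J_0}\bx_jY_j$. Chernoff's bound gives the first claim. We now condition on $\tilde\beta$ and use only the remaining observations.

\emph{Reduction to gamma variables.} The variable $Y_j$ is distributed as the sum of the points of a Poisson process on $(0,\infty)$ with intensity $C_0y^{-1-\alpha}e^{\phi\theta_jy}$, where $C_0$ depends on $k$ and $\phi$. Relative to $\theta_j=0$, this process has likelihood $\exp\{\phi\theta_jY_j-\phi b(\theta_j)\}$. Its sum is therefore sufficient, and we can generate the process from $Y_j$ without knowing $\beta$. Label each point $y$ of the $j$th process by $\bx_j$. The gradient of the log-intensity is $\psi=\phi y\dot\theta_j$. The integrals of $\psi\psi^T$ against the $n$ intensities add up to $K$.

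Discard the points outside a large compact interval of $(0,\infty)$. Divide this interval into finitely many short intervals, and divide $\mathcal X$ into $q_0$ sets of small diameter. Discard those sets which contain fewer than $\zeta_1n/q_0$ of the remaining $\bx_j$. This leaves a bounded number $q$ of product cells, with expected counts $n\lambda_l(\beta)$, where $\lambda_l\asymp1$. The functions $\lambda_l$ are holomorphic and bounded on a fixed complex neighbourhood of $B$. The ratio $\dot\lambda_l/\lambda_l$ is the average of $\psi$ over cell $l$. By uniform continuity of $\psi$, the cells can thus be chosen so that
\begin{equation}\label{info}
n\sum_{l=1}^q\dot\lambda_l\dot\lambda_l^T/\lambda_l\ge(1-C\zeta_1)K\qquad\hbox{on }B,
\end{equation}
with $C$ independent of $\zeta_1$.

Give each point an independent uniform time in $[0,1]$. Put $\tilde\lambda=\lambda(\tilde\beta)$ and $m_l=\lfloor(1-\zeta_1)n\tilde\lambda_l\rfloor$, and let $-v_l$ be the $m_l$th smallest time in cell $l$. For small $\delta$, all these times exist except with probability $e^{-\gamma n}$. Up to this error in total variation, they are independent gamma variables with shapes $m_l$ and rates $n\lambda_l(\beta)$. We may therefore suppose that $v$ has density
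$$p_0(v)\exp[n\{u^Tv-\Lambda(u)\}],\qquad u=\lambda(\beta),\qquad\Lambda(u)=-\sum_l\frac{m_l}{n}\log u_l.$$

\emph{Inversion.} Let $J=\dot\lambda^T\Lambda''\dot\lambda$ and $P=J^{-1}\dot\lambda^T\Lambda''$, evaluated at $\tilde\beta$ and $\tilde\lambda$. The map $\beta\mapsto P\lambda(\beta)$ has derivative $I$ at $\tilde\beta$, so it has a holomorphic inverse $\Phi$ on a neighbourhood of fixed size. Put $\tau(u)=\theta_i\{\Phi(Pu)\}$, so that $\tau\{\lambda(\beta)\}=\theta_i(\beta)$. If $\zeta_1$ is small, (\ref{info}) gives, at $\tilde\lambda$,
$$\tau'^T(\Lambda'')^{-1}\tau'=\dot\theta_i^TJ^{-1}\dot\theta_i\le(1+\zeta/2)\,n\sigma_n^2(\tilde\beta).$$
Hence, on a ball of fixed radius about $\tilde\lambda$,
\begin{equation}\label{pd}
\Lambda''-\tau'\tau'^T/(ns^2)\ge\gamma I.
\end{equation}
Let $\mathcal Z=\{z:|z-\tau(\tilde\lambda)|\le\delta_1\}$ with $\delta_1$ small. By (\ref{pd}), the functions
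$$\Psi_z(u)=\Lambda(u)-\{z-\tau(u)\}^2/(2ns^2),\qquad z\in\mathcal Z,$$
satisfy (\ref{hyp}) on a smaller fixed ball $D$ about $\tilde\lambda$. We take $M$ so large that all points near $\tilde\lambda$ are inner. Apply Lemma \ref{inv} with $\nu=n$, and put $H_0(v,z)=(2\pi s^2)^{-1/2}g_{\Psi_z}(v)$. Part (c) gives
\begin{equation}\label{unb}
\int H_0(v,z)\,e^{n\{u^Tv-\Lambda(u)\}}\,dv=\{1+O(e^{-\gamma n})\}\,G_s\{z-\tau(u)\}.
\end{equation}

\emph{Normalization.} We choose $d,\delta_1,\delta_2,\delta$ in this order, each small relative to the preceding one. Let $\mathcal V=\{\Lambda'(u_1):|u_1-\tilde\lambda|\le\delta_2\}$, and take $v=\Lambda'(u_1)\in\mathcal V$. By part (b), $\int_{\mathcal Z}H_0(v,z)\,dz$ is $1+O(e^{-\gamma n})$ times
\begin{equation}\label{mass}
\left(\frac n{2\pi}\right)^q\int\chi(\omega/d)\,e^{n\{\Lambda(u_1+\ii\omega)-(u_1+\ii\omega)^Tv\}}
\left[\int_{\mathcal Z}G_s\{z-\tau(u_1+\ii\omega)\}\,dz\right]d\omega.
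\end{equation}
If $\chi$ and the bracket are both replaced by one, this is $p_0(v)$, by Fourier inversion. Stirling's formula gives $p_0(v)\asymp n^{q/2}e^{n\{\Lambda(u_1)-u_1^Tv\}}$. We check that both replacements have relative error $O(e^{-\gamma n})$.

With $\tau=\tau(u_1+\ii\omega)$, the bracket differs from one by at most
$$\exp\{({\rm Im}\,\tau)^2/(2s^2)\}\int_{\R\setminus\mathcal Z}G_s(z-{\rm Re}\,\tau)\,dz.$$
The last integral is at most one, and is at most $e^{-\gamma n}$ when $|\omega|\le\delta_2$. By (\ref{pd}) and Taylor's formula,
$${\rm Re}\,\Lambda(u_1+\ii\omega)-\Lambda(u_1)+({\rm Im}\,\tau)^2/(2ns^2)\le-\gamma|\omega|^2\qquad(|\omega|\le d).$$
These two facts justify replacing the bracket. We may then remove $\chi$, because $|e^{n\{\Lambda(u_1+\ii\omega)-\Lambda(u_1)\}}|=\prod_l(1+\omega_l^2/u_{1l}^2)^{-m_l/2}$. Thus
$$\int_{\mathcal Z}H_0(v,z)\,dz=\{1+O(e^{-\gamma n})\}\,p_0(v)\qquad(v\in\mathcal V).$$

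If $v\in\mathcal V$, draw $Z$ from the density on $\mathcal Z$ proportional to $H_0(v,\cdot)$. In all other cases put $Z=0$. The event $v\in\mathcal V$ has probability at least $1-e^{-\gamma n}$. By (\ref{unb}), its contribution to the density of $Z$ is at most $\{1+O(e^{-\gamma n})\}G_s\{z-\theta_i(\beta)\}$. This proves the total variation bound.
\end{proof}

\section{Corrected residuals which reach the threshold}

\begin{theorem}\label{upper}
Assume (A1), (A2) and $V(\mu)=\mu^k$ with $k>2$, and let $0<a<1$. There are $\gamma>0$ and nonrandomized statistics $T_n$ such that, for large $n$, all $\beta\in B$ and all Borel sets $E$,
\begin{equation}\label{main}
|P_\beta(T_n\in E)-P_\beta(\varepsilon_i\in E)|\le e^{-\gamma n^{1-2/k}}P_\beta(\varepsilon_i\in E)+e^{-aL_n(\beta)}.
\end{equation}
Moreover, there is an estimate $\tilde\mu_i=\mu_i+O_p(n^{-1/2})$ for which
\begin{equation}\label{form}
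T_n=\frac{Y_i-\tilde\mu_i}{V(\tilde\mu_i)^{1/2}}+O_p(n^{-1}).
\end{equation}
\end{theorem}

Equation (\ref{form}) says that $T_n$, like $R_i'$, is a Pearson residual plus a term of order $n^{-1}$.

\begin{proof}
Choose $\zeta>0$ with $(1+\zeta)^{-3\kappa}>a$ and apply Lemma \ref{normal}. Errors of size $e^{-\gamma n}$ are negligible in (\ref{main}). We may therefore fix $\tilde\beta$ with $|\tilde\beta-\beta|\le\delta$, and suppose that $Z$ is exactly $N(\theta_0,s^2)$, where $\theta_0=\theta_i(\beta)$. It is independent of $Y_i$.

\emph{A uniform variable.} Put $S=Z+s^2\phi Y_i$. The joint density of $(Y_i,S)$ at $(y,t)$ is
$$e^{-\phi b(\theta_0)}G_s(t-\theta_0)\exp\{\phi ty-s^2\phi^2y^2/2+c(y)\}.$$
Thus $S$ has density $e^{-\phi b(\theta_0)}G_s(t-\theta_0)m(t)$, where $m(t)$ is the integral over $y$ of the last factor. For $t<0$, Fubini's theorem gives
\begin{equation}\label{m}
m(t)=\int e^{\phi b(t+\ii\omega)}G_s(\omega)\,d\omega.
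\end{equation}
The statistic
$$U=\frac1{m(S)}\int_0^{Y_i}\exp\{\phi Sy-s^2\phi^2y^2/2+c(y)\}\,dy$$
is uniform on $(0,1)$ and independent of $S$. We shall take $T_n$ to be the $U$-quantile of a distribution depending on $S$.

\emph{The kernel.} Let $\delta'=C\delta$ be an upper bound for $|\theta_0-\theta_i(\tilde\beta)|$. Let $I_2$ and $I_3$ be the closed intervals with centre $\theta_i(\tilde\beta)$ and radii $2\delta'$ and $3\delta'$. Put
$$r=s\sqrt N\asymp n^{-1/k},\qquad y_0=(1+\zeta)y_*(\tilde\beta)\asymp r,\qquad\bar x=N\log n.$$
The function $\log y_*$ is Lipschitz in $\beta$, uniformly in $n$. So for small $\delta$, by (\ref{ystar}),
\begin{equation}\label{small}
y_0\le(1+\zeta)^2y_*(\beta),\qquad \phi s^2\{\kappa\mu(\theta)^k/2\}^2\le(1+\zeta)^{-\kappa}y_0^k\quad(\theta\in I_3).
\end{equation}
For $x\le\bar x$, define
$$D_x=\{\theta\in I_3:y(\theta,x)\ge y_0\},\qquad\Psi_x(u)=u^2/2+N^{-1}\ell_x(ru).$$
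The set $D_x$ is an interval, since $\mu+\mu^{k/2}x$ is concave in $\mu$ for $x<0$ and increasing for $x\ge0$. It is empty for $x<-C$.

We verify (\ref{hyp}) on $D_x/r$, uniformly in $x$. By (\ref{y}), a complex displacement of $\theta\in D_x$ by at most $r/M$ multiplies $y$ by $1+O(1/M)$. For large $M$, the point $y$ therefore stays in $\Sigma$. Since $s^2\asymp r^k$ and $s^2\bar x=r^2\log n$, the bound (\ref{bounds}) shows that $\Psi_x''=1+s^2\ell_x''$ is bounded there. On $D_x$ itself we use (\ref{asym}) and (\ref{small}) when $y\le\sqrt r$, and (\ref{bounds}) when $y>\sqrt r$. This gives the first of the estimates
\begin{equation}\label{convex}
1+s^2\ell_x''\ge1-(1+\zeta)^{-\kappa}-o(1),\qquad s^2|\ell_x'|/r\le C(r/y)^{k-1}+o(1),
\end{equation}
and the second follows from (\ref{bounds}). So (\ref{hyp}) holds. For large $M$, the point $\theta/r$ is inner whenever $\theta\in I_2$ and $y(\theta,x)\ge(1+\zeta)y_0$.

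Apply Lemma \ref{inv} with $q=1$ and $\nu=N$, and define
$$H(t,x)=(2\pi/N)^{1/2}\,e^{t^2/(2s^2)}\,g_{\Psi_x}(t/r)\ge0.$$
Put $H(t,x)=0$ if $x>\bar x$ or $D_x$ is empty. For $x\le\bar x$, the three parts of the lemma become the following.
\begin{itemize}
\item[(H1)] $H(t,x)=0$ unless $t=\theta_1+s^2\ell_x'(\theta_1)$ for some $\theta_1\in D_x$. In that case
$$H(t,x)\le C\exp\{\ell_x(\theta_1)+s^2\ell_x'(\theta_1)^2/2\}.$$
By (\ref{convex}), we then have $|t-\theta_1|\le Cr$ and $H(t,x)\le e^{CN}$.
\item[(H2)] There is a constant $C_1$ such that, if $t\in I_2$ and $y(t,x)\ge C_1r$, then
$$H(t,x)=\{1+O(e^{-\gamma N})\}\int\chi\Big(\frac{\omega}{dr}\Big)e^{\ell_x(t+\ii\omega)}G_s(\omega)\,d\omega.$$
This is part (b) with $u=v=t/r$. Its condition holds by (\ref{convex}) when $C_1$ is large.
\item[(H3)] The integral $\int H(t,x)G_s(t-\theta)\,dt$ is at most $Ce^{\ell_x(\theta)}$ for $\theta\in D_x$. It equals $\{1+O(e^{-\gamma N})\}e^{\ell_x(\theta)}$ if $\theta\in I_2$ and $y(\theta,x)\ge(1+\zeta)y_0$.
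\end{itemize}

\emph{Its total mass.} Fix $t\in I_2$ and define $x_t$ by $y(t,x_t)=C_1r$. If $x<x_t$ and $H(t,x)>0$, then $|x|\le C$, and $y=y(\theta_1,x)$ lies in $[y_0,Cr]$. By (\ref{asym}) and (\ref{convex}), at $\theta_1$ we have
$$\frac{s^2\ell_x'^2}{2}\sim\frac{\phi\,y^{-\kappa}}{2(\kappa+1)^2}\,s^2|\ell_x''|\le\frac{Q(y)}2,\qquad\ell_x\sim-Q(y).$$
So (H1) gives $\int_{-\infty}^{x_t}H(t,x)\,dx\le e^{-\gamma N}$.

For larger $x$, we use the primitive of $e^{\ell_x(\theta)}$ with respect to $x$,
$$\Pi(\theta,x)=\int_0^{y(\theta,x)}e^{\phi\theta y+c(y)}\,dy,$$
where the path is a ray in $\Sigma$. Let $\theta=t+\ii\omega$ with $|\omega|\le dr$. By (\ref{c}), the integrand is at most $C\exp(-\gamma|y|^{-\kappa}-\gamma|y|)$ in modulus on $\Sigma$. Hence $\Pi$ is bounded and $\Pi(\theta,x_t)=O(e^{-\gamma N})$. Rotating the ray to the real axis also gives $\Pi(\theta,\bar x)=e^{\phi b(\theta)}+O(e^{-\gamma N})$. Integrating (H2), we obtain, for $x_t\le x\le\bar x$,
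\begin{equation}\label{cdf}
\int_{-\infty}^xH(t,x')\,dx'=\int\chi\Big(\frac{\omega}{dr}\Big)\Pi(t+\ii\omega,x)G_s(\omega)\,d\omega+O(e^{-\gamma N}).
\end{equation}
Now take $x=\bar x$ and compare with (\ref{m}). We have $|e^{\phi b(t+\ii\omega)}|\le1$, $r^2/s^2=N$ and $m(t)\ge\gamma$. Therefore
\begin{equation}\label{total}
\int H(t,x)\,dx=\{1+O(e^{-\gamma N})\}\,m(t)\qquad(t\in I_2).
\end{equation}

\emph{The residual and its distribution.} If $S\in I_2$, let $T_n$ be the $U$-quantile of the density proportional to $H(S,\cdot)$. Otherwise put $T_n=0$; this has probability at most $e^{-\gamma n}$. By (\ref{total}),
$$P_\beta(T_n\in E)=\{1+O(e^{-\gamma N})\}\int_E\bar f(x)\,dx+O(e^{-\gamma n}),$$
where
$$\bar f(x)=e^{-\phi b(\theta_0)}\int_\R H(t,x)G_s(t-\theta_0)\,dt.$$
Extending the integral from $I_2$ to $\R$ costs only $O(e^{-\gamma n})$, because $H\le e^{CN}$ and $H$ vanishes unless $-C\le x\le\bar x$. There are four ranges of $x$.

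First, if $y(\theta_0,x)\ge(1+\zeta)y_0$ and $x\le\bar x$, then $\bar f(x)=\{1+O(e^{-\gamma N})\}f_{\theta_0}(x)$ by (H3).

Second, if $y_0\le y(\theta_0,x)<(1+\zeta)y_0$, then $\bar f(x)\le Cf_{\theta_0}(x)$, again by (H3).

Third, suppose that $y(\theta_0,x)<y_0$. Then $\bar f(x)=0$ unless $D_x$ is nonempty, in which case $|x|\le C$. The endpoint $\theta_x$ of $D_x$ nearest to $\theta_0$ satisfies $y(\theta_x,x)=y_0$. There $\partial y/\partial\theta<0$, so $\theta_x$ is the right endpoint and $\theta_x<\theta_0$. The map $\theta\mapsto\theta+s^2\ell_x'(\theta)$ is increasing on $D_x$, and $\ell_x'(\theta_x)<0$ by (\ref{asym}). Hence (H1) shows that $H(\cdot,x)$ is supported on $t\le\theta_x$, where $G_s(t-\theta_0)\le G_s(t-\theta_x)$. Applying (H3) at $\theta_x$ gives $\bar f(x)\le Ce^{c(y_0)}$.

Fourth, $\bar f$ vanishes for $x>\bar x$, and $P_\beta(\varepsilon_i>\bar x)\le e^{-\gamma N\log n}$.

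By (\ref{c}) and (\ref{tail}), the last three ranges have mass at most
$$\exp[-\{1+o(1)\}\,Q\{(1+\zeta)y_0\}]$$
under both $\bar f$ and $f_{\theta_0}$. By (\ref{small}), $Q\{(1+\zeta)y_0\}\ge(1+\zeta)^{-3\kappa}L_n(\beta)$. This proves (\ref{main}).

\emph{The form of the residual.} Put $\tilde\mu_i=\mu(S)$ if $S\in I_2$, and $\tilde\mu_i=1$ otherwise. Then $\tilde\mu_i=\mu_i+O_p(n^{-1/2})$. Let $\tilde R$ be the first term on the right of (\ref{form}), and let $F(x;t)=e^{-\phi b(t)}\Pi(t,x)$ be the distribution function of $f_t$. The definition of $U$ gives $U=F(\tilde R;S)+O(s^2)$ when $S\in I_2$.

If $y(t,x)$ stays in a compact subset of $(0,\infty)$, then $\Pi(\cdot,x)$ is holomorphic and bounded on a fixed disc about $t$. Expand it in (\ref{cdf}); the linear term vanishes by symmetry. So the distribution function used to define $T_n$ is $F(x;t)+O(s^2)$ on this set, and $f_t(x)$ is bounded below there. Since $y(S,\tilde R)=Y_i$ lies in such a compact set with probability arbitrarily near one, (\ref{form}) follows.

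\emph{Removing the randomization.} All the random choices can be made from one uniform variable, and $Y_n$ has not been used. By (\ref{c}), the density of $Y_n$ has variation at most $C$. The density of the fractional part of $e^nY_n$ is a Riemann sum of it with mesh $e^{-n}$, and so is $1+O(e^{-n})$. We use this fractional part as the uniform variable.
\end{proof}

Applying Theorem \ref{upper} with a constant between $a$ and $1$, and combining it with Theorem \ref{lower}, we obtain the threshold:
$$\inf_T\mathcal E_n(T,a)\le e^{-\gamma n^{1-2/k}}\quad(0<a<1),\qquad\inf_T\mathcal E_n(T,a)\ge\gamma n^{1-2/k}\quad(a>1).$$
The two theorems also determine the order of the exponent in the least absolute error,
$$\Delta_n=\inf_T\ \sup_{\beta\in B}\ \sup_x|P_\beta(T\le x)-F_\beta(x)|.$$
Indeed, Theorem \ref{lower} with $a=2$ shows that some probability $F_\beta(x)\ge e^{-CN}$ is missed by a factor of at least two. Together with (\ref{main}), this gives
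\begin{equation}\label{delta}
\exp(-Cn^{1-2/k})\le\Delta_n\le\exp(-\gamma n^{1-2/k}).
\end{equation}
The same bounds hold for the total variation distance.

\section{Some special models}

\subsection{Inverse Gaussian models}

For $k=3$ we have $y_*=\mu_i(h_{ii}/4)^{1/3}$ and
$$L_n=\frac{\phi}{\mu_i}(2h_{ii})^{-1/3}=\phi\,(2\mu_i'^2z_{ii})^{-1/3}.$$
So the distribution can be corrected down to the residual values that correspond to a response of about $(h_{ii}/4)^{1/3}$ times its mean. For identically distributed observations, $L_n=(\phi/\mu)(n/2)^{1/3}$. Table 1 gives the threshold for the usual links.

\begin{table}[htb]
\caption{The threshold for inverse Gaussian models.}
\begin{center}
\begin{tabular}{lcc}
\hline
Link & Formula & $L_n$\\
\hline
Identity & $\mu=\eta$ & $\phi\,(2z_{ii})^{-1/3}$\\
Log & $\log\mu=\eta$ & $\phi\,(2\mu_i^2z_{ii})^{-1/3}$\\
Reciprocal & $\mu^{-1}=\eta$ & $\phi\,(2\mu_i^4z_{ii})^{-1/3}$\\
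Inverse square & $\mu^{-2}=\eta$ & $\phi\,(\mu_i^6z_{ii}/2)^{-1/3}$\\
\hline
\end{tabular}
\end{center}
\end{table}

\subsection{Models with a power-law endpoint}

When the response has more mass near its endpoint, Lemma \ref{three} gives a much larger lower bound.

\begin{theorem}\label{power}
Consider a model (\ref{exp}) satisfying (A1) and (A2), whose support has a finite left endpoint $y_{\min}$. Suppose that $P(Y_i\le y_{\min}+u)\asymp u^{\alpha_0}$ as $u\downarrow0$, where $\alpha_0>0$. Suppose also that $(y_{\min}-\mu)/V(\mu)^{1/2}$ has nonzero derivative at $\mu_i(\beta_0)$, for some $\beta_0$ interior to $B$. Then $\Delta_n\ge\gamma n^{-\alpha_0/2}$.
\end{theorem}

\begin{proof}
Use Lemma \ref{three} with $t=n^{-1/2}$. The left endpoints of $\varepsilon_i$ under $\beta_+$ and $\beta_-$ lie on opposite sides of that under $\beta_0$, at distances of order $n^{-1/2}$. Let $x$ be the larger one, say that under $\beta_+$. Then $F_+(x)=0$, while $F_0(x)$ and $F_-(x)$ are of order $n^{-\alpha_0/2}$. If a statistic $T$ has maximal error $\xi n^{-\alpha_0/2}$, the lemma applied to $\{T\le x\}$ gives
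$$\gamma-\xi\le C\{\xi(C+\xi)\}^{1/2}+o(1).$$
Hence $\xi$ is bounded away from zero.
\end{proof}

For example, take the truncated exponential model, with density $\theta e^{\theta y}/(e^\theta-1)$ on $(0,1)$ and $\phi=1$, and let $\mu_i(\beta_0)=1/2$. Here $\alpha_0=1$. By symmetry $dV/d\mu=0$ at $\mu=1/2$, so the derivative condition holds. Every statistic therefore has maximal error at least $\gamma n^{-1/2}$.

This is a continuous GLM satisfying the usual regularity conditions of likelihood theory. Cordeiro and Simas (2009) state agreement to order $n^{-1}$ for all such models. The example shows that this cannot hold uniformly in $x$ and $\beta$ without a further condition at the endpoints, whatever correction is used.

\section{The tail of Cordeiro and Simas' corrected residual}

We now show that $R_i'$ loses relative accuracy at a smaller power of $n$ than the threshold. Consider identically distributed inverse Gaussian observations with $\phi=1$ and the identity link, so that $\hat\mu=\bar Y$ and $z_{ii}=\mu^3/n$. With $y=\mu+\mu^{3/2}x$, the correction of Cordeiro and Simas (2009, Section 4.5) is
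$$\rho(x)=\frac1n\left\{x+\frac{3\mu x}{8}+\frac{3\mu^{1/2}x^2}{2}\right\}
+\frac{(1-3y/\mu)^2}{16n}\left\{\frac{\mu^{3/2}}{y^2}-\frac{3\mu^{3/2}}{y}-\mu^{-1/2}\right\}.$$
It is evaluated at $\mu=\hat\mu$ and $x=R_1$, so that $y=Y_1$.

\begin{theorem}\label{cs}
In this model let the true mean be $\mu=1$, and let $F$ be the distribution function of $\varepsilon_1$. For $2/7<t<1/3$ there are points $x_n$ with $-\log F(x_n)\sim n^t/2$ and
$$\log\frac{P(R_1'\le x_n)}{F(x_n)}\ge\frac{n^{7t-2}}{512}-O(\log n)\longrightarrow\infty.$$
For $1/4<t<1/3$ the same holds for $R_1$, with $n^{4t-1}/32$ in place of $n^{7t-2}/512$.
\end{theorem}

\begin{proof}
Put $y=n^{-t}$ and $\xi=1/(16ny^3)$, so that $\xi\to0$. Consider the event that $|Y_1-y|\le1/n$ and the mean of the other observations is within $1/n$ of $1-4\xi y$. That mean is inverse Gaussian with precision $n-1$, and $n(\xi y)^3\to0$. The logarithm of the probability of the event is therefore
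$$-\frac1{2y}-8n\xi^2y^2+O(\log n)=-\frac{1+\xi}{2y}+O(\log n).$$
On this event,
$$R_1=Y_1\hat\mu^{-3/2}-\hat\mu^{-1/2}=-1+(1-2\xi)y+O(y^2),\qquad\rho(R_1)=\xi y+O(y^2).$$
Hence $R_1'\le x_n$, where $x_n=-1+(1-\xi)y+Cy^2$. On the other hand,
$$\log F(x_n)=-\frac1{2(1-\xi)y}+O(\log n).$$
The difference of the two logarithms is at least $\xi^2/(2y)-O(\log n)$, which is the first claim. For $R_1$, take $x_n=-1+(1-2\xi)y+Cy^2$. The difference is then at least $\xi/(2y)-O(\log n)$.
\end{proof}

The residual of Theorem \ref{upper} has relative error at most $\exp(-\gamma n^{1/3})$ at all these points.

\section{Conclusion}

For $V(\mu)=\mu^k$ with $k>2$, and under (A1) and (A2), the distribution of a Pearson residual can be corrected beyond every power of $n^{-1}$. Relative accuracy can be kept down to the level $\exp[-\{1+o(1)\}L_n]$ and no further, where $L_n$ is the function (\ref{L}) of the mean, the precision and the leverage. At that level the curvature of the true log-probability exceeds the information in the sample. In models with a moving power-law endpoint the obstruction is polynomial, and it can exceed $n^{-1}$.

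The results concern one residual at a time. The construction shows what is attainable and is not proposed for routine computation. The lower bounds remain valid when $\phi$ is unknown, but we have proved the upper bound only for known $\phi$. We have not determined the best constant in the exponent of (\ref{delta}), nor proved an upper bound matching Theorem \ref{power}.

\section*{Appendix}

We prove Lemma \ref{inv}. By Cauchy's estimates, the derivatives of $\Psi$ of each fixed order $\ge2$ are bounded within distance $1/(2M)$ of $D$. For $u\in D$ and $|\omega|\le d\le1/(2M)$,
$$\Psi(u+\ii\omega)=\Psi(u)+\ii\omega^T\Psi'(u)-\omega^T\Psi''(u)\omega/2+O(|\omega|^3).$$
Thus, if $d$ is small,
\begin{equation}\label{decay}
{\rm Re}\,\Psi(u+\ii\omega)\le\Psi(u)-|\omega|^2/(4M).
\end{equation}
At $u=u_v$ the linear term in the exponent of $g(v;u)$ vanishes. Rescaling $\omega$ by $\nu^{-1/2}$ and using (\ref{decay}), we obtain
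$$g_\Psi(v)=\left(\frac\nu{2\pi}\right)^{q/2}\{\det\Psi''(u_v)\}^{-1/2}\,e^{\nu\{\Psi(u_v)-u_v^Tv\}}\{1+O(\nu^{-1/2})\}.$$
This proves (a).

The exponential in $g(v;u)$ is a holomorphic function of $u+\ii\omega$. We may therefore turn a derivative in $u$ into one in $\omega$, and move it onto $\chi$ by integrating by parts. The derivative of $\chi(\omega/d)$ vanishes for $|\omega|<d/2$. With $\gamma_1=d^2/(16M)$, inequality (\ref{decay}) gives, for all $u\in D$ and $v\in\R^q$,
\begin{equation}\label{shift}
|g(v;u)|\le C\nu^qe^{\nu\{\Psi(u)-u^Tv\}},\qquad|\nabla_ug(v;u)|\le C\nu^qe^{\nu\{\Psi(u)-u^Tv-\gamma_1\}}.
\end{equation}
Let $u$ be inner and $|v-\Psi'(u)|\le\gamma_0$. By strong convexity, the minimizer of $\Psi(u')-u'^Tv$ over $u'\in D$ is within $2M\gamma_0$ of $u$. For small $\gamma_0$ it is interior to $D$, and so equals $u_v$. On the segment from $u_v$ to $u$, this function exceeds its minimum by at most $2M^3\gamma_0^2$, which we make less than $\gamma_1/2$. Integrating the second bound in (\ref{shift}) along the segment and comparing with (a) proves (b).

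For (c), fix $u\in D$ and write $\xi=v-\Psi'(u)$. If $v\in\Psi'(D)$, then $|\xi|\le M|u-u_v|$ and
$$\Psi(u)\ge\Psi(u_v)+(u-u_v)^Tv+|u-u_v|^2/(2M).$$
So (a) gives, for all $v$,
\begin{equation}\label{gauss}
e^{\nu\{u^Tv-\Psi(u)\}}g_\Psi(v)\le C\nu^{q/2}e^{-\gamma\nu|\xi|^2}.
\end{equation}
The first assertion of (c) follows by integration.

Now let $u$ be inner, and put
$$\Gamma(\xi)=e^{\nu\{u^Tv-\Psi(u)\}}g(v;u)
=\left(\frac\nu{2\pi}\right)^q\int\Big[\chi(\omega/d)\,e^{\nu\{\Psi(u+\ii\omega)-\Psi(u)-\ii\omega^T\Psi'(u)\}}\Big]e^{-\ii\nu\omega^T\xi}\,d\omega.$$
The function in brackets is smooth, has compact support and equals one at the origin. Fourier inversion gives $\int\Gamma(\xi)\,d\xi=1$. In view of (b) and (\ref{gauss}), it remains to show that the integral of $|\Gamma|$ over $|\xi|>\gamma_0$ is $O(e^{-\gamma\nu})$.

For $|\xi|>\gamma_0$, move $u$ to $u+t\xi/|\xi|$, with $0\le t\le\gamma_0/M$. These points lie in $D$, and the change in $\Psi(u)-u^Tv$ is at most
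$$-t|\xi|+Mt^2/2\le-t\gamma_0/2.$$
We use the second bound in (\ref{shift}) along this segment and the first at its far end. This gives $|\Gamma(\xi)|\le e^{-\gamma\nu}$. Also, $q+1$ integrations by parts give $|\Gamma(\xi)|\le C\nu^q|\xi|^{-q-1}$. Take the geometric mean of these two bounds, with weight $1/(2q+2)$ on the first. We obtain $|\Gamma(\xi)|\le e^{-\gamma\nu}|\xi|^{-q-1/2}$, with a smaller $\gamma$. This is integrable over $|\xi|>\gamma_0$, which completes the proof. \hfill$\Box$

\section*{References}
\begin{description}\small
\item Cordeiro, G. M. (2004). On Pearson's residuals in generalized linear models. \emph{Statist. Probab. Lett.} 66, 213--219.
\item Cordeiro, G. M. and Simas, A. B. (2009). The distribution of Pearson residuals in generalized linear models. \emph{Comput. Statist. Data Anal.} 53, 3397--3411. Section numbers refer to arXiv:0809.1856.
\item Cox, D. R. and Snell, E. J. (1968). A general definition of residuals. \emph{J. R. Statist. Soc. B} 30, 248--275.
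\item Daniels, H. E. (1954). Saddlepoint approximations in statistics. \emph{Ann. Math. Statist.} 25, 631--650.
\item Dharamshi, A., Neufeld, A., Motwani, K., Gao, L. L., Witten, D. and Bien, J. (2025). Generalized data thinning using sufficient statistics. \emph{J. Amer. Statist. Assoc.} 120, 511--523.
\item Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.
\item J{\o}rgensen, B. (1987). Exponential dispersion models. \emph{J. R. Statist. Soc. B} 49, 127--162.
\item Kanter, M. (1975). Stable densities under change of scale and total variation inequalities. \emph{Ann. Probab.} 3, 697--707.
\item Kolmogorov, A. N. (1950). Unbiased estimates. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 14, 303--326.
\item Le Cam, L. (1964). Sufficiency and approximate sufficiency. \emph{Ann. Math. Statist.} 35, 1419--1455.
\item Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.
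\item Lou, M., Bresler, G. and Pananjady, A. (2025). Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250.
\item Loynes, R. M. (1969). On Cox and Snell's general definition of residuals. \emph{J. R. Statist. Soc. B} 31, 103--106.
\item O'Reilly, F. J. and Quesenberry, C. P. (1973). The conditional probability integral transformation and applications to obtain composite chi-square goodness-of-fit tests. \emph{Ann. Statist.} 1, 74--83.
\item Rocha, A. V. and Simas, A. B. (2016). Asymptotic adjustments of Pearson residuals in exponential family nonlinear models. arXiv:1607.07925.
\end{description}

\end{document}
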